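\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemm}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{theor}{Theorem}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Short Stability Proof for\\ Order-Adaptive Distributed Integral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Chen's stability theorem for the order-adaptive
distributed integral controller (OADIC), which concerns single integrators on
a connected undirected graph under a nested gain condition. The hypotheses,
the conclusions, and all explicit constants are unchanged. First, we observe
that the state used in the theorem is a time derivative of the vector of
rescaled integrator states. This gives the reset map in closed form and removes
its recursive construction. Next, we exclude unstable eigenvalues by dividing a
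polynomial by its largest term, so that no real-rootedness theorem is needed.
We then read the input-to-state stability bound from one nonincreasing scalar
function. Finally, for polynomial targets and nonsummable thresholds, we deduce
the rejection of insufficient nonmaximal orders from the stability theorem
itself.
\end{abstract}

\section{Introduction}

Why does a network remain stable when its agents acquire new integrators during
operation? For a fixed number of integrators, the tracking of polynomial
targets is covered by the $PI^n$ theory of Cheng \emph{et al.}~\cite{cheng}.
Chen~\cite{chen} recently introduced OADIC, which raises the controller order
whenever a distributed monitor reports too little progress. The main result
\cite[Theorem~2]{chen} states that every fixed order is stable, that the
variable-dimension loop obeys an explicit input-to-state stability (ISS) bound,
and that the final order governs the asymptotic error. The proof given there is
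the only one known to us. Its most intricate step is the reset map, which is
built by recovering the integrator states from the error derivatives through
one recursion and rebuilding the derivatives through another.

For the fixed-order subsystems, that proof diagonalizes the network and invokes
Kurtz's criterion for real roots~\cite{kurtz}, which goes back to
Hutchinson~\cite{hutchinson}. Stability, however, asks only for roots in the
left half-plane. Sharp coefficient conditions for this weaker property are due
to Katkova and Vishnyakova~\cite{katkova} and Handelman~\cite{handelman}. In
particular, Handelman splits a polynomial into the three terms around the
largest one and two small tails. We borrow this splitting. Since sharpness is
not needed here, a geometric series completes the estimate.

For the order transitions, \cite{chen} follows the multiple-Lyapunov-function
approach to switched and impulsive systems~\cite{morse,hespanha}. It propagates
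the initial state, the continuous input, and the reset inputs separately
through all switches. A familiar alternative is to absorb the growth at jumps
into a clock-dependent weight; see, e.g., \cite{liberzon}. For OADIC, the order
itself can serve as the clock.

This note combines these ideas with a change of coordinates and makes three
contributions.
\begin{enumerate}
\item We show that the rescaled integrator states satisfy a state equation with
the same matrices as the error derivatives. Differentiating that one equation
yields both the error dynamics and the reset matrices.
\item We prove \cite[Theorem~2]{chen} in full, with its constants, using only
textbook linear algebra and analysis. The two one-step Lyapunov inequalities
that define the constants and the elementary monitor estimates are those
of~\cite{chen}; we prove them again.
\item We recover the detection theorem for polynomial targets
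\cite[Theorem~3]{chen} without asymptotic expansions of the monitor.
\end{enumerate}

Section~II contains the polynomial estimate. Sections~III and~IV recall the
model and the controller and derive the reset map. Section~V proves the
stability theorem, Section~VI treats order detection, and Section~VII closes
the note.

\section{Preliminaries}

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it
induces, $\col(\cdot)$ stacks vectors, $\mathbf 1$ is the all-ones vector,
$v^*$ is the conjugate transpose of $v$, and $[r]_+\triangleq\max\{r,0\}$.
Signals are right-continuous, and their derivatives at switching instants are
one-sided.

Recall that if $A$ is Hurwitz, then $\exp(At)$ decays exponentially. Hence
$P=\int_0^\infty\exp(A^T\tau)\exp(A\tau)\,\mathrm d\tau$ is finite and positive
definite, and integrating the derivative of the integrand gives $A^TP+PA=-I$.

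\subsection{An auxiliary lemma}

\begin{lemm}\label{lem:poly}
Let $c_0,\dots,c_q>0$ satisfy $4c_{j-1}c_{j+1}\le c_j^2$ for $0<j<q$. Then
$p(s)\triangleq\sum_{j=0}^qc_js^{q-j}$ has no root with $\re s\ge0$.
\end{lemm}

\begin{IEEEproof}
Let $\re s\ge0$. As $p(0)>0$, assume $s\neq0$. Put $y_j\triangleq c_js^{q-j}$,
and let $y_m$ have the largest modulus. The hypothesis reads
\[
|y_{j\pm1}/y_j|\le\tfrac14|y_j/y_{j\mp1}|,\qquad 0<j<q.
\]
The first step away from $m$ does not increase the modulus, so each later step
divides it by at least $4$. Thus $|y_{m\pm k}/y_m|\le4^{1-k}$ for $k\ge1$,
whenever the term exists. The two nearest quotients $y_{m\pm1}/y_m$ are
positive multiples of $s^{\mp1}$ and so have nonnegative real parts. Therefore,
\[
\re\frac{p(s)}{y_m}\ge1-2\sum_{k\ge2}4^{1-k}=\frac13,
\]
and $p(s)\ne0$.
\end{IEEEproof}

\section{Problem Formulation}

The setting is that of~\cite{chen}. Scalar agents $\dot x_i=u_i$,
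$i=1,\dots,n$, communicate over an undirected graph with Laplacian $L$ and
neighbor sets $\mathcal N_i$. Let $a_{i0}=1$ if agent $i$ senses the target
$x_0(t)$ and $a_{i0}=0$ otherwise. Put
\[
H\triangleq L+\operatorname{diag}(a_{10},\dots,a_{n0}),
\]
with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Each link, including the
links to the target, carries a desired value $\bar\zeta_{ij}$ of $x_i-x_j$.

\begin{assump}\label{ass}
The graph is connected, and $a_{i0}=1$ for some $i$. The displacements are
consistent, that is, $\bar\zeta_{ij}=\bar d_i-\bar d_j$ on every link for some
constants $\bar d_0=0,\bar d_1,\dots,\bar d_n$.
\end{assump}

The tracking error $e$ has entries $e_i\triangleq x_i-x_0-\bar d_i$. The
measured quantity $x_i-x_j-\bar\zeta_{ij}$ is then $e_i-e_j$ on a link between
agents and $e_i$ on a link to the target.

\section{Algorithm}

Fix $q_{\max}\ge2$ and $\mathcal Q\triangleq\{1,\dots,q_{\max}\}$. At order
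$q\in\mathcal Q$, OADIC applies
\begin{equation}\label{eq:control}
u=-\sum_{l=0}^{q-1}\kappa_l\sigma_l,\quad \sigma_0=He,\quad
\dot\sigma_l=\sigma_{l-1}\ \ (0<l<q).
\end{equation}
The gains are positive and satisfy
\begin{equation}\label{eq:gains}
4\kappa_1<\lambda_1\kappa_0^2,\quad
4\kappa_{l-1}\kappa_{l+1}<\kappa_l^2\ \ (1\le l\le q_{\max}-2).
\end{equation}
Progress is measured by $J(t)\triangleq\mathcal J(e(t))$, where
\begin{align*}
\mathcal J(z)&\triangleq\max_i\rho_i(z),\\
\rho_i(z)&\triangleq
\Big[\tfrac12\sum_{j\in\mathcal N_i}(z_i-z_j)^2+a_{i0}z_i^2\Big]^{1/2}.
\end{align*}

\begin{lemm}\label{lem:monitor}
Under Assumption~\ref{ass}, $\lambda_1>0$, and $\mathcal J$ is a norm with
$\sqrt{\lambda_1/n}\,\|z\|\le\mathcal J(z)\le\sqrt{\lambda_n}\,\|z\|$.
\end{lemm}

\begin{IEEEproof}
We have $z^THz=\sum_i\rho_i^2(z)$. If this sum vanishes, then $z$ is constant
on the graph and has a zero entry, so $z=0$. Hence $\lambda_1>0$. The bounds
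follow from $z^THz/n\le\mathcal J^2(z)\le z^THz$, and $\mathcal J$ is a maximum
of seminorms.
\end{IEEEproof}

Decisions are made at times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge T_d>0$,
using the thresholds
\[
\varepsilon_k\triangleq\varepsilon_\infty+\varepsilon_*(k+1)^{-\alpha},
\]
where $\varepsilon_*,\alpha>0$, $\varepsilon_\infty\ge0$, and
$\varepsilon_*+\varepsilon_\infty<1$. Let $r_k\triangleq1-J(t_{k+1})/J(t_k)$.
When $J(t_k)=0$, set $r_k=1$ if $J(t_{k+1})=0$ and $r_k=-\infty$ otherwise. The
order $q(t)$ equals $q_k$ on $[t_k,t_{k+1})$, where $q_0=1$ and
\begin{equation}\label{eq:rule}
q_{k+1}=\begin{cases}
q_k+1,&r_k\le\varepsilon_k\text{ and }q_k<q_{\max},\\
q_k,&\text{otherwise}.
\end{cases}
\end{equation}
At a switch from $q$ to $q+1$, the signals $e,\sigma_1,\dots,\sigma_{q-1}$ keep
their values, and $\sigma_q$ starts from zero.

The stability theorem is stated in terms of
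\begin{align*}
\eta&\triangleq\col(e,\dot e,\dots,e^{(q(t)-1)}),\\
w&\triangleq\col(\dot x_0,\dots,x_0^{(q_{\max})}),
\end{align*}
the vector $\mathcal B_q\triangleq\col(0,\dots,0,-\mathbf 1)\in\mathbb R^{nq}$,
and the block companion matrix $\mathcal A_q$ that maps
$\col(v_0,\dots,v_{q-1})$ to
\[
\col\Big(v_1,\dots,v_{q-1},\,-H\sum_{l=0}^{q-1}\kappa_lv_{q-1-l}\Big).
\]
This matrix is invertible because $\kappa_{q-1}H$ is. We also use the matrix
$E_q$ that prepends a zero block, $E_qv\triangleq\col(0,v)$, and the
$nq\times q_{\max}$ matrix
\[
D_q\triangleq[\,\mathcal A_q^{q-2}\mathcal B_q,\ \dots,\
\mathcal A_q\mathcal B_q,\ \mathcal B_q,\ 0,\ \dots,\ 0\,],\quad
D_1\triangleq0.
\]

\begin{lemm}\label{lem:reset}
Let Assumption~\ref{ass} hold and $x_0\in C^{q_{\max}}$. While the order is $q$,
\begin{equation}\label{eq:flow}
\dot\eta=\mathcal A_q\eta+\mathcal B_qx_0^{(q)}.
\end{equation}
At a switch from $q$ to $q+1$ at time $t_s$,
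\begin{equation}\label{eq:jump}
\eta(t_s^+)=\mathcal R_q\eta(t_s^-)+\mathcal S_qw(t_s),
\end{equation}
where $\mathcal R_q\triangleq\mathcal A_{q+1}^{q}E_q\mathcal A_q^{1-q}$ and
$\mathcal S_q\triangleq D_{q+1}-\mathcal R_qD_q$.
\end{lemm}

\begin{IEEEproof}
Let $\xi\triangleq\col(H^{-1}\sigma_{q-1},\dots,H^{-1}\sigma_0)$. Its last
block is $e$, and the derivative of every other block is the next block. By
\eqref{eq:control} and $\dot e=u-\mathbf 1\dot x_0$,
\[
\dot\xi=\mathcal A_q\xi+\mathcal B_q\dot x_0,\qquad \eta=\xi^{(q-1)}.
\]
Differentiating the first equation $q-1$ times gives \eqref{eq:flow}.
Substituting it for $\dot\xi$ after each differentiation of $\xi$ gives
\begin{equation}\label{eq:coord}
\eta=\mathcal A_q^{q-1}\xi+D_qw.
\end{equation}
A switch replaces $\xi$ by $E_q\xi$. Using \eqref{eq:coord} on both sides of
$t_s$, we get
\[
\eta(t_s^+)=\mathcal A_{q+1}^qE_q\mathcal A_q^{1-q}
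[\eta(t_s^-)-D_qw(t_s)]+D_{q+1}w(t_s),
\]
which is \eqref{eq:jump}.
\end{IEEEproof}

\begin{rem}
By \eqref{eq:coord}, $(\xi,w)\mapsto(\eta,w)$ is a bijection. Hence only one
pair of matrices satisfies \eqref{eq:jump} for all pre-switch data, and
$\mathcal R_q,\mathcal S_q$ are the matrices that \cite[Lemma~5]{chen} defines
by recursion.
\end{rem}

\section{Stability}

The constants of \cite[Theorem~2]{chen} are built from
\begin{align*}
P_q&\triangleq\int_0^\infty\exp(\mathcal A_q^T\tau)\exp(\mathcal A_q\tau)
\,\mathrm d\tau,\\
\underline p&\triangleq\min_{q\in\mathcal Q}\lambda_{\min}(P_q),\qquad
\overline p\triangleq\max_{q\in\mathcal Q}\lambda_{\max}(P_q),\\
a&\triangleq1/(2\overline p),\qquad
b\triangleq2\max_{q\in\mathcal Q}\|P_q\mathcal B_q\|^2,\\
\mu&\triangleq\max_{1\le q<q_{\max}}\max\bigg\{1,
\frac{2\lambda_{\max}(\mathcal R_q^TP_{q+1}\mathcal R_q)}
{\lambda_{\min}(P_q)}\bigg\},\\
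h&\triangleq2\max_{1\le q<q_{\max}}\|P_{q+1}^{1/2}\mathcal S_q\|^2,\\
G&\triangleq\frac ba\mu^{q_{\max}-1}+h\sum_{j=0}^{q_{\max}-2}\mu^j,\\
\Gamma_q&\triangleq\int_0^\infty\|\exp(\mathcal A_q\tau)\mathcal B_q\|
\,\mathrm d\tau.
\end{align*}
They are well defined by part (i) below.

\begin{theor}\label{thm:main}
Consider OADIC under Assumption~\ref{ass} and the gain condition
\eqref{eq:gains}, with $x_0\in C^{q_{\max}}$.
\begin{enumerate}
\item[(i)] Every $\mathcal A_q$, $q\in\mathcal Q$, is Hurwitz.

\item[(ii)] The system \eqref{eq:flow}--\eqref{eq:jump} is uniformly ISS: for
$t\ge0$,
\begin{align}
\|\eta(t)\|&\le C_{\mathrm{ISS}}\exp(-at/2)\|\eta(0)\|\nonumber\\
&\quad+\gamma_{\mathrm{ISS}}\sup_{0\le\tau\le t}\|w(\tau)\|,\label{eq:iss}
\end{align}
where $C_{\mathrm{ISS}}\triangleq
(\mu^{q_{\max}-1}\overline p/\underline p)^{1/2}$ and
$\gamma_{\mathrm{ISS}}\triangleq(G/\underline p)^{1/2}$.

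\item[(iii)] There are $K\ge1$ and $q_\infty\in\mathcal Q$ with $q_k=q_\infty$
for all $k\ge K$. If $q_\infty<q_{\max}$, then for $k\ge K$,
\begin{equation}\label{eq:product}
\sqrt{\frac{\lambda_1}{n}}\,\|e(t_k)\|\le J(t_k)
\le J(t_K)\prod_{\ell=K}^{k-1}(1-\varepsilon_\ell).
\end{equation}
In that case $e(t_k)\to0$ whenever $\sum_\ell\varepsilon_\ell=\infty$, which
holds if $\varepsilon_\infty>0$ or $\alpha\le1$. For any final order, including
$q_\infty=q_{\max}$,
\begin{equation}\label{eq:gain}
\limsup_{t\to\infty}\|e(t)\|\le
\Gamma_{q_\infty}\limsup_{t\to\infty}|x_0^{(q_\infty)}(t)|.
\end{equation}
In particular, $e(t)\to0$ if $x_0^{(q_\infty)}(t)\to0$.
\end{enumerate}
\end{theor}

\begin{IEEEproof}
\emph{(i)} An eigenvalue $s$ of $\mathcal A_q$ has an eigenvector
$\col(v,sv,\dots,s^{q-1}v)$ with $v\in\mathbb C^n$ and $\|v\|=1$. Multiplying
the last block of the eigenvalue equation by $v^*$ gives
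\[
s^q+\lambda\sum_{l=0}^{q-1}\kappa_ls^{q-1-l}=0,\qquad
\lambda\triangleq v^*Hv\ge\lambda_1.
\]
By \eqref{eq:gains}, Lemma~\ref{lem:poly} applies to the coefficients
$1,\lambda\kappa_0,\dots,\lambda\kappa_{q-1}$. Hence $\re s<0$.

\emph{(ii)} Fix $t$, and let $W\triangleq\sup_{[0,t]}\|w\|^2$ and
$V\triangleq\eta^TP_q\eta$, where $q$ is the active order. Between switches in
$[0,t]$, \eqref{eq:flow} and $2xy\le x^2/2+2y^2$ give
\begin{align}
\dot V&=-\|\eta\|^2+2\eta^TP_q\mathcal B_qx_0^{(q)}\nonumber\\
&\le-\tfrac12\|\eta\|^2+bW\le-aV+bW.\label{eq:Vflow}
\end{align}
At a switch, \eqref{eq:jump} gives
\begin{align}
V^+&\le2\|P_{q+1}^{1/2}\mathcal R_q\eta^-\|^2
+2\|P_{q+1}^{1/2}\mathcal S_qw\|^2\nonumber\\
&\le\mu V^-+hW.\label{eq:Vjump}
\end{align}
Set $g_1\triangleq b/a$ and $g_{q+1}\triangleq\mu g_q+h$, so that
$b/a\le g_q\le g_{q_{\max}}=G$. For $Z\triangleq V-g_qW$, the inequalities
\eqref{eq:Vflow} and \eqref{eq:Vjump} yield $\dot Z\le-aZ$ and $Z^+\le\mu Z^-$.
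Since each switch raises $q$ by one, the function
\[
\tau\mapsto\exp(a\tau)\,\mu^{1-q(\tau)}Z(\tau)
\]
is nonincreasing on $[0,t]$. Its initial value is at most $V(0)$. Therefore,
\[
\underline p\|\eta(t)\|^2\le V(t)
\le\mu^{q_{\max}-1}\exp(-at)\,\overline p\|\eta(0)\|^2+GW,
\]
and \eqref{eq:iss} follows on taking square roots.

\emph{(iii)} The integers $q_k$ are nondecreasing and bounded, so they equal
some $q=q_\infty$ from an index $K\ge1$ on. If $q<q_{\max}$, then
\eqref{eq:rule} forces $r_k>\varepsilon_k$ for $k\ge K$. Thus
$J(t_{k+1})\le(1-\varepsilon_k)J(t_k)$, also when $J(t_k)=0$. With
Lemma~\ref{lem:monitor}, this proves \eqref{eq:product}. The product there is
at most $\exp(-\sum_{\ell=K}^{k-1}\varepsilon_\ell)$, which tends to zero if
the series diverges, as it does for $\varepsilon_\infty>0$ or $\alpha\le1$.

For any final order $q$ and $t\ge t_K$, solving \eqref{eq:flow} gives
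\begin{align*}
\|e(t)\|&\le\|\exp(\mathcal A_q(t-t_K))\eta(t_K)\|\\
&\quad+\int_0^{t-t_K}\|\exp(\mathcal A_q\tau)\mathcal B_q\|\,
|x_0^{(q)}(t-\tau)|\,\mathrm d\tau.
\end{align*}
The first term tends to zero. If the continuous function $x_0^{(q)}$ is
unbounded, the right-hand side of \eqref{eq:gain} is infinite. Otherwise the
integrand has an integrable majorant independent of $t$, and the reverse Fatou
lemma gives \eqref{eq:gain}.
\end{IEEEproof}

\begin{rem}
Condition \eqref{eq:gains} enters only through Lemma~\ref{lem:poly}. The proof
of that lemma still gives a positive real part with $3$ in place of $4$,
because each tail is a finite part of $\sum_{k\ge2}3^{1-k}=1/2$.
Theorem~\ref{thm:main} therefore remains true with the factor $3$ in
\eqref{eq:gains}, although the eigenvalues need no longer be real.
\end{rem}

\section{Detection of insufficient orders}

The rejection of insufficient orders is already implicit in
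Theorem~\ref{thm:main}(iii). With nonsummable thresholds, a final order below
$q_{\max}$ drives the sampled error to zero, and an insufficient order cannot
do so. The next theorem contains \cite[Theorem~3]{chen}, which assumes
$t_k=kT_d$ and $\varepsilon_\infty>0$ in both parts.

\begin{theor}\label{thm:detect}
In the setting of Theorem~\ref{thm:main}, let $x_0$ be a polynomial of degree
$d\ge1$.
\begin{enumerate}
\item[(i)] If $\sum_k\varepsilon_k=\infty$, then
$q_\infty\ge\min\{d+1,q_{\max}\}$. That is, each order $q\le d$ with
$q<q_{\max}$ is left after finitely many decisions.

\item[(ii)] Let $t_k=kT_d$, $\varepsilon_\infty>0$, and $d<q_{\max}$, and let
order $d$ start at $t_{k_d}$. Choose $M_d,\beta_d>0$ with
$\|\exp(\mathcal A_dt)\|\le M_d\exp(-\beta_dt)$ for $t\ge0$, and put
\begin{align*}
e^\star&\triangleq-\frac{x_0^{(d)}}{\kappa_{d-1}}H^{-1}\mathbf 1,\quad
\eta^\star\triangleq\col(e^\star,0,\dots,0),\\
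J^\star&\triangleq\mathcal J(e^\star)>0,\quad
\theta\triangleq\frac{\varepsilon_\infty}{2+\varepsilon_\infty},\\
\tau_d&\triangleq\frac1{\beta_d}\bigg[\log
\frac{\sqrt{\lambda_n}M_d\|\eta(t_{k_d})-\eta^\star\|}{\theta J^\star}\bigg]_+,
\end{align*}
with $\log0=-\infty$. Then order $d$ is left no later than
$t_{k_d}+(\lceil\tau_d/T_d\rceil+1)T_d$.
\end{enumerate}
\end{theor}

\begin{IEEEproof}
\emph{(i)} Suppose that $q=q_\infty$ satisfies $q\le d$ and $q<q_{\max}$. By
telescoping, the polynomial
\[
\pi(t)\triangleq-\sum_{j=0}^{d-q}\mathcal A_q^{-j-1}\mathcal B_qx_0^{(q+j)}(t)
\]
solves \eqref{eq:flow}, so $\eta-\pi\to0$. It is nonzero because the forcing is
nonzero. Its blocks are the successive derivatives of its first block $\pi_0$,
so $\pi_0$ is nonzero too. But Theorem~\ref{thm:main}(iii) gives $e(t_k)\to0$
and hence $\pi_0(t_k)\to0$. As $t_k\to\infty$, this is impossible for a nonzero
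polynomial.

\emph{(ii)} The vector $\eta^\star$ is an equilibrium of \eqref{eq:flow} for
$q=d$. By Lemma~\ref{lem:monitor}, from $t_{k_d}$ up to and including the time
at which order $d$ is left,
\[
|J(t)-J^\star|\le\sqrt{\lambda_n}M_d\exp[-\beta_d(t-t_{k_d})]
\|\eta(t_{k_d})-\eta^\star\|.
\]
The right-hand side is at most $\theta J^\star$ once $t\ge t_{k_d}+\tau_d$. Let
$k\triangleq k_d+\lceil\tau_d/T_d\rceil$. If $q_k$ is still $d$, then
\[
r_k\le1-\frac{1-\theta}{1+\theta}\le2\theta\le\varepsilon_\infty
\le\varepsilon_k,
\]
so the order increases at $t_{k+1}$.
\end{IEEEproof}

\section{Conclusion}

We reproved the stability theorem for OADIC with its original hypotheses and
constants. In the integrator coordinates, a switch only prepends a zero block,
and the reset of the derivative state is this operation seen through the change
of variables \eqref{eq:coord}. A largest-term estimate then gives fixed-order
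stability, and one monotone function gives the ISS bound. For polynomial
targets and nonsummable thresholds, the rejection of insufficient nonmaximal
orders follows because a nonzero polynomial cannot tend to zero.

\end{document}
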